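# Technical Note: Which Sparse Graph Classes Keep Argumentation $\Sigma_2^P$/$\Pi_2^P$-hard at Fixed Distance?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider argumentation frameworks at fixed distance from a hereditary graph class that excludes some complete bipartite subgraph. If the treewidth of the class grows polynomially, then skeptical preferred reasoning and all acceptance problems for semi-stable and stage semantics are hard for the second level of the polynomial hierarchy at distance at most four, under reductions with polynomial advice. If it does not, none of them is hard for that level at any fixed distance, assuming that unsatisfiability needs nondeterministic circuits of size $2^{N^{\Omega(1)}}$. The main step is a structure theorem. A graph with polynomial treewidth and without a fixed complete bipartite subgraph contains a polynomially large induced grid minor or a polynomially large system of paths and hubs.

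## 1 Overview

Ordyniak and Szeider [19] asked which tractable fragments of abstract argumentation stay tractable when a few arguments are added. Dvořák [8] showed that a few added arguments can even restore full second-level complexity. He treated four fragments, with reductions built for each of them.

This note answers the question of second-level hardness for all sparse fragments defined by the conflict graph. Let $\mathcal G$ be a graph class that is *hereditary* (closed under deleting vertices) and *weakly sparse* (some $K_{r,r}$ is not a subgraph of any member). This covers all hereditary classes of bounded degree, of bounded degeneracy, with an excluded minor, or without 4-cycles. We prove the following.

- If $\mathcal G$ has polynomial treewidth, the problems in Table 1 are hard at the distances shown (Theorem 2). The reductions take a suitable graph of $\mathcal G$ as advice, since an arbitrary class need not be constructible.
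- Otherwise none of them is second-level hard at any fixed distance, under the circuit hypothesis (H) of Section 2 (Theorems 3 and 4).

| problem | hard for | at distance |
|---|---|---|
| $Skept_{prf}$ | $\Pi_2^P$ | $\le 2$ |
| $Cred_{sem}$ | $\Sigma_2^P$ | $\le 3$ |
| $Skept_{sem}$ | $\Pi_2^P$ | $\le 3$ |
| $Cred_{stg}$ | $\Sigma_2^P$ | $\le 4$ |
| $Skept_{stg}$ | $\Pi_2^P$ | $\le 4$ |

Table 1: Hardness, with advice, for every weakly sparse hereditary class of polynomial treewidth.

So under (H) the five problems have the same boundary, and distance four decides all fixed distances. For weakly sparse classes with finitely many forbidden induced subgraphs we get a dichotomy that needs neither advice nor a hypothesis (Corollary 2). Sparsity cannot simply be dropped, because complete graphs have linear treewidth and only linearly many conflict-free sets. We do not classify dense classes, or classes that restrict the direction of attacks.

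Earlier work gives algorithms for bounded treewidth [6, 9] and hardness for individual classes [6, 8, 19]. The general lower bounds from large treewidth by Kreutzer and Tazari [14] and Marx [18] may discard unwanted edges. We cannot do this, since an attack in either direction is a conflict. Korhonen [12] finds induced grid minors in graphs of bounded degree. Weak sparsity alone does not force them: the Pohoata–Davies graphs have treewidth $\Theta(\sqrt n)$ and no $5\times5$ induced grid minor (see [1]). The closest structural result is that of Chudnovsky, Codsi, Fischer and Lokshtanov [3]. They prove subpolynomial treewidth when a fixed clique is excluded, together with a fixed grid and a fixed biclique as induced minors. A hardness proof needs obstructions of *polynomial* size, and Theorem 1 supplies them. It uses random routing along flows, an idea taken from [18] and used for induced subgraphs in [4].

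The note has two further sections:

- Section 2 fixes notation and lists the results we use.
- Section 3 proves the structure theorem, gives the reductions, and derives the classification.

## 2 Preliminaries

**Definition 1.** An *argumentation framework* (AF) [5] is a finite directed graph $F=(A,R)$ of *arguments* and *attacks*. The *range* $S^+$ of $S\subseteq A$ consists of $S$ and all arguments attacked by $S$. A set is *conflict-free* if it contains no attack. A conflict-free set is *admissible* if it attacks all its attackers, and *stable* if its range is $A$. The *preferred* extensions ($prf$) are the maximal admissible sets. The *semi-stable* ($sem$) and *stage* ($stg$) extensions are the admissible and the conflict-free sets, respectively, whose range is inclusion-maximal.

$Cred_\sigma$ asks whether a given argument lies in some $\sigma$-extension, and $Skept_\sigma$ whether it lies in all of them. On general AFs, the problems in Table 1 are complete for the classes shown there [7, 10].

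**Definition 2.** The *conflict graph* of an AF joins two distinct arguments if one attacks the other. The distance $\mathrm{dist}_{\mathcal G}(F)$ is the least number of arguments whose deletion leaves an AF without self-attacks whose conflict graph is in $\mathcal G$.

**Definition 3.** Let $\mathrm{tw}_{\mathcal G}(n)$ be the largest treewidth of a graph in $\mathcal G$ with at most $n$ vertices. The class has *polynomial treewidth* if there is $\varepsilon>0$ with $\mathrm{tw}_{\mathcal G}(n)\ge n^\varepsilon$ for all sufficiently large $n$.

*Hard with advice* refers to polynomial-time many-one reductions that receive a polynomially long string depending only on the input length. To rule out hardness we use a quantitative, non-uniform form of $\mathrm{NP}\ne\mathrm{coNP}$.

**(H)** There is $\eta>0$ such that, for all sufficiently large $N$, nondeterministic circuits recognising the unsatisfiable CNF formulas of length $N$ have size at least $2^{N^\eta}$.

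We write $N[v]$ for the closed neighbourhood of $v$. An *induced minor* arises by deleting vertices and contracting edges. A graph is *$d$-degenerate* if its vertices can be ordered so that each has at most $d$ later neighbours. We use the following results.

- **(F1)** [11; 18, Section 3] A graph with at most $n$ vertices and treewidth $t\ge1$ has a vertex set $W$, and a random $a$–$b$ path $P_{ab}$ for all $a,b\in W$, with the following property. If $a,b$ are independent and uniform in $W$, every vertex lies on $P=P_{ab}$ with probability $O(\log n/t)$. This is a rescaled uniform concurrent flow. By taking shortcuts we may assume that all paths are induced.
- **(F2)** [13] For fixed $r$, an $n$-vertex graph without a $K_{r,r}$ subgraph has $O(n^{2-1/r})$ edges.
- **(F3)** [2] A graph of treewidth $t\ge2$ has a subgraph of maximum degree three and treewidth $t/\log^{O(1)}t$.
- **(F4)** [12] There is a constant $C$ such that every graph of maximum degree $\Delta$ and treewidth at least $C(s^{10}+2^{\Delta^5})$ has the $s\times s$ grid as an induced minor.
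- **(F5)** A graph of average degree at least $4s$ has an $s$-connected subgraph [17]. In a $10s$-connected graph, any $s$ disjoint pairs of vertices can be joined by disjoint paths [21].
- **(F6)** [15] A CNF formula can be turned in polynomial time into one with a planar incidence graph and at most three literals per clause. The models of the new formula project exactly onto those of the old one.

## 3 Technical Results

We begin with the graph theory. Up to the end of the proof of Theorem 1, graphs have at most $n$ vertices, and $n$ is large compared with all constants.

A *routing* in $G$ of a graph $H$ without isolated vertices maps $V(H)$ to $V(G)$, not necessarily injectively. It assigns to each edge a path between the images of its ends. The paths may intersect.

**Lemma 1.** *Let $U$ be the vertex set of a routing of $H$ in $G$, with a linear order. Let $M(v)$ consist of $v$ and its later neighbours in $U$. Suppose that every $M(v)$ meets at most $c$ paths. Then there is $U'\subseteq U$ in which every vertex has at most $2c$ later neighbours and which satisfies $\mathrm{tw}(G[U'])+1\ge(\mathrm{tw}(H)+1)/(2c)$.*

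*Proof.* Process the vertices in increasing order, skipping those that no longer lie on any path. At the turn of $v$, consider each current path with at least two vertices in $M(v)$. Let $a$ and $b$ be the first and last of these along the path. Replace the subpath from $a$ to $b$ by $a,v,b$, or by the edge $ab$ if $v\in\{a,b\}$.

The ends of the paths are preserved, and their union never grows. A vertex is added to a path only at its own turn. So when the turn of $v$ begins, at most $c$ paths meet $M(v)$. When it ends, $v$ lies on at most $c$ paths, and at most $2c$ of its later neighbours remain in the union. Both bounds persist.

Let $U'$ be the final union. In a tree decomposition of $G[U']$, replace each vertex by the ends in $H$ of the edges whose paths contain it. The paths for the edges at one vertex of $H$ have a connected union. Hence we get a tree decomposition of $H$, and bags grow by a factor of at most $2c$. $\square$

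**Lemma 2.** *Fix $\delta>0$ and let $P$ be a random path as in (F1). Consider a vertex set $Z$ and at most $n$ further vertex sets. Suppose that $P$ meets each of these sets, including $Z$, with probability at most $n^{-2\delta}$. Then the square grid of side $\lfloor n^{\delta/2}\rfloor$ has a routing that avoids $Z$ and in which each further set meets at most $4\lceil2/\delta\rceil$ paths.*

*Proof.* Map the grid vertices independently and uniformly to $W$. Given their images, choose the paths independently. Each path is distributed as $P$, so some path meets $Z$ with probability at most $2n^{-\delta}$.

The grid edges split into four matchings, each of size at most $n^\delta$. The paths of one matching are independent. A given further set therefore meets $j=\lceil2/\delta\rceil$ of them with probability at most $(n^{\delta}n^{-2\delta})^j\le n^{-2}$. A union bound finishes the proof. $\square$

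**Lemma 3.** *Fix $r\ge2$ and $\varepsilon>0$. There are constants $d$ and $\varepsilon'>0$ such that every graph with no $K_{r,r}$ subgraph and treewidth $t\ge n^\varepsilon$ has a $d$-degenerate induced subgraph of treewidth at least $n^{\varepsilon'}$.*

*Proof.* We first show that every subgraph has a vertex of degree $O(t^{1-1/r})$. For subgraphs with at most $3t+1$ vertices this follows from (F2). For a larger one, take a nice tree decomposition of width at most $t$ with empty root bag. Take a lowest node for which the set $B$ of vertices occurring only strictly below it has more than $t$ elements. Then $|B|\le2t$, so $B$ and its neighbours comprise at most $3t+1$ vertices. By (F2), some vertex of $B$ has degree $O(t^{1-1/r})$.

Order the graph so that each vertex has $O(t^{1-1/r})$ later neighbours. The path of (F1) meets the set formed by a vertex and its later neighbours with probability $O(t^{-1/r}\log n)\le n^{-\varepsilon/(2r)}$. Apply Lemma 2 to these sets, with $Z=\emptyset$ and $\delta=\varepsilon/(4r)$. Then apply Lemma 1. $\square$

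**Definition 4.** An *$(s,d)$-hub system* in $G$ consists of

- a set $\mathcal Q$ of disjoint induced paths with no edges between them;
- a set $Y$ of *hubs* outside these paths, such that every path vertex has at most $d$ neighbours in $Y$;
- an $s$-connected bipartite graph $J$ with sides $\mathcal Q$ and $Y$;
- for each edge $Qy$ of $J$, a neighbour of $y$ on $Q$, called its *tap*.

The taps of different edges at $Q$ must be at distance at least 20 along $Q$.

Hubs may have many further neighbours, on the paths and among themselves. The reductions will make these edges harmless.

**Theorem 1.** *For all $r\ge2$ and $\varepsilon>0$ there are $\gamma>0$, $d$ and $n_0$ such that the following holds for $n\ge n_0$ and $s=\lceil n^\gamma\rceil$. Let $G$ have at most $n$ vertices, no $K_{r,r}$ subgraph, and treewidth at least $n^\varepsilon$. Then $G$ has the $s\times s$ grid as an induced minor, or it contains an $(s,d)$-hub system.*

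*Proof.* Constants depend only on $r$ and $\varepsilon$, and "polynomial" means at least $n$ to a positive constant power. By Lemma 3 we may assume that $G$ has polynomial treewidth and an order $\prec$ in which every vertex has at most $d$ later neighbours.

Suppose that a graph of polynomial treewidth has a routing with the following property:

$(*)$ for every vertex $v$ of the routing, $N[v]$ meets at most a constant number of paths.

Apply Lemma 1 with the *reverse* of $\prec$. In the resulting induced subgraph, every vertex has boundedly many $\prec$-earlier neighbours and at most $d$ later ones. This subgraph has polynomial treewidth, so (F4) gives a polynomial grid. It therefore suffices to find such a routing or a hub system.

Let $P$ be the random induced path of (F1). Put $p(v)=\Pr[v\in P]$ and $p(S)=\sum_{v\in S}p(v)$. There is a constant $\rho>0$ such that $p(v)\le\lambda:=n^{-4\rho}$ for all $v$. Set
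$$h=\lceil1/\rho\rceil+1,\qquad \delta=\rho/(4h),\qquad \theta_i=n^{-2\rho+4i\delta}\quad(0\le i\le h).$$
Thus $\theta_0=n^{-2\rho}$ and $\theta_h=n^{-\rho}$.

For a vertex set $Z$, the *$Z$-pieces* of $P$ are the components of $P-Z$. The *$Z$-parts* are the $Z$-pieces together with the single vertices of $P\cap Z$. Let $\tau_Z(v)$ be the expected number of $Z$-parts that meet $N[v]$. Shrinking $Z$ only merges parts, so it cannot increase $\tau_Z$. Define
$$Z_0=V(G),\qquad Z_{i+1}=\{v:\tau_{Z_i}(v)>\theta_{i+1}\}.$$
By induction $Z_{i+1}\subseteq Z_i$, and hence
$$\tau_{Z_i}(v)\le\theta_i\quad\text{for all }v\notin Z_i.\tag{1}$$
Let $Y_i$ be the set of those $y\in Z_{i+1}$ for which the expected number of $Z_i$-pieces meeting $N[y]$ is at least $\theta_{i+1}/2$.

*Case 1: $|Y_i|\le(p(Z_i)+1)/\theta_i$ for all $i<h$.*

Every $v\in Z_{i+1}\setminus Y_i$ satisfies $p(N[v]\cap Z_i)>\theta_{i+1}/2$. Charging each edge to its earlier end gives
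$$\sum_{v\in Z_i}p(v)\,p(N[v]\cap Z_i)\le(2d+1)\lambda\,p(Z_i).$$
Hence $p(Z_{i+1}\setminus Y_i)\le(4d+2)\lambda\,p(Z_i)/\theta_{i+1}$. We also have $p(Y_i)\le\lambda|Y_i|$. Since $\lambda/\theta_i\le n^{-2\rho}$, these bounds add up to
$$p(Z_{i+1})\le(4d+3)n^{-2\rho}(p(Z_i)+1)\le n^{-\rho}(p(Z_i)+1).$$
From $p(Z_0)\le n$ we obtain $p(Z_h)\le3n^{-\rho}$. By (1), for $v\notin Z_h$ the path $P$ meets $N[v]$ with probability at most $n^{-\rho}$. Apply Lemma 2, with parameter $\rho/4$, to $Z_h$ and these neighbourhoods. It gives a routing of a polynomial grid that satisfies $(*)$.

*Case 2: $|Y_i|>(p(Z_i)+1)/\theta_i$ for some $i<h$.*

Write $Y=Y_i$, $Z=Z_i$ and $\mu=n^{-\delta}/\theta_i$. Form a random family $\mathcal Q$ by including each induced path $Q$ of $G-Z$ independently, with probability
$$\mu\cdot\Pr[Q\text{ is a $Z$-piece of }P]\le\mu\lambda\le1.$$
With probability tending to one, the following three statements hold.

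1. For every $v\notin Z$, at most $c=\lceil2/\delta\rceil$ members of $\mathcal Q$ meet $N[v]$. Indeed, by (1) their number is a sum of independent indicators with mean at most $n^{-\delta}$. It reaches $c$ with probability at most $n^{-\delta c}\le n^{-2}$.
2. $|\mathcal Q|\le|Y|$. Indeed, $P$ has at most $|P\cap Z|+1$ pieces, so $|\mathcal Q|$ has mean at most $\mu(p(Z)+1)\le n^{-\delta}|Y|$.
3. Every $y\in Y$ has neighbours on at least $n^{3\delta}/4$ members of $\mathcal Q$. Here the mean is at least $\mu\theta_{i+1}/2=n^{3\delta}/2$, and the Chernoff bound applies.

Fix such a family. Its members avoid $Y$, as $Y\subseteq Z$. Let $T$ be the graph on $\mathcal Q$ in which two paths are adjacent if they intersect or are joined by an edge.

Suppose that $\mathrm{tw}(T)\ge n^\delta$. By (F3), $T$ has a subcubic subgraph $H$ of polynomial treewidth without isolated vertices. Map each $Q\in V(H)$ to one of its vertices, and route each edge $QQ'$ inside $G[Q\cup Q']$. By statement 1, each $N[v]$ with $v\notin Z$ meets at most $3c$ of these paths. So $(*)$ holds.

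Otherwise $T$ has a proper colouring with at most $2n^\delta$ colours. Call $(Q,y)$ an *incidence* if $y\in Y$ has a neighbour on $Q$, and choose one such neighbour as its tap. By statement 3, some colour class has at least $|Y|n^{2\delta}/8$ incidences. Keep only this class.

Let $L$ be the set of vertices on the kept paths that are later neighbours of a vertex of $Y$. Then $|L|\le d|Y|$. Deleting $L$ leaves at most $(d+1)|Y|$ disjoint induced paths with no edges between them. Every remaining path vertex precedes all its neighbours in $Y$, so it has at most $d$ of them. There are at most $d(|L|+|Y|)\le(d^2+d)|Y|$ edges between $L$ and $Y$, so at most this many incidences lose their tap.

On each remaining path, sort the incidences by the position of their taps. Keep every $(20d)$-th one, starting with the first. A vertex is the tap of at most $d$ incidences, so the kept taps are at distance at least 20. The kept incidences form a bipartite graph with at most $(d+2)|Y|$ vertices and at least $|Y|n^{2\delta}/(200d)$ edges. By (F5) it has an $\lceil n^\delta\rceil$-connected subgraph. This is the required hub system. $\square$

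We turn to the reductions. They start from the $\Pi_2^P$-complete problem of deciding whether $\Phi=\forall X\,\exists Z\,\varphi$ is valid, where $\varphi$ is in CNF. An assignment $\alpha$ to $X$ is *good* if it extends to a model of $\varphi$. Thus $\Phi$ is valid iff every $\alpha$ is good.

**Reduction 1.** *Construct a formula $\psi_\Phi$ as follows.*

1. *Add one new variable $z$, positively, to all clauses of $\varphi$. Then apply (F6).*
2. *Add the unit clause $o=(\neg z)$. For each $x\in X$ add the unit clauses $m_x=(x)$ and $m_{\neg x}=(\neg x)$, drawn next to each other at $x$. These new clauses are* soft, *and all others are* hard.
3. *For each variable $v$, replace its occurrences by copies $v_1,\dots,v_j$, in their cyclic order around $v$. Add the hard binary clauses $v\to v_1$, $v_1\to v_2,\dots,v_j\to v$. For $x\in X$, number the copies so that the first occurs in $m_{\neg x}$ and the last in $m_x$.*

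The incidence graph of $\psi_\Phi$ is planar and subcubic. Every variable occurs two or three times. Each $x\in X$ occurs once positively and once negatively.

To *subdivide* an occurrence of a literal $\ell$, replace it by a new variable $w$ and add the hard clause $\ell\vee\neg w$. The modified clause keeps its name and status. A *stretching* of $\psi_\Phi$ is the result of any number of such steps.

**Lemma 4.** *The following holds in every stretching of $\psi_\Phi$.*

1. *Let $\beta$ satisfy the hard clauses and let $\alpha=\beta|_X$. If $\beta$ satisfies $m_\ell$, then $\alpha$ makes $\ell$ true. If $\beta$ satisfies $o$, then $\alpha$ is good.*
2. *Every $\alpha$ has an extension that satisfies the hard clauses and all $m_\ell$ with $\ell$ true under $\alpha$. If $\alpha$ is good, the extension can be chosen to satisfy $o$ as well.*

*Proof.* The hard clauses force each copy to equal its variable, and each subdivision variable to imply its literal. Together with (F6) this gives 1. For 2, set $z$ to true, or take a model of $\varphi$ and set $z$ to false. Extend by (F6), and give copies and subdivision variables the values of what they replace. $\square$

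**Definition 5.** A *layout* of a stretching in a graph $G$ consists of

- a separate vertex for each clause, which we identify with the clause;
- disjoint induced paths $Q_x$, one for each variable, avoiding the clauses. The vertices of $Q_x$ are labelled alternately $x$ and $\neg x$, and one of its edges is marked as its *switch*;
- for each occurrence of a literal $\ell$ in a clause $c$, a separate neighbour of $c$ labelled $\ell$, called its *tap*.

We require three conditions.

- **(L1)** Every edge between different paths is a *bridge*. A bridge joins two taps of one three-literal clause. Both taps are ends of their paths, and neither lies in a switch. No clause has two bridges.
- **(L2)** A unit clause has no neighbour on the paths except its tap.
- **(L3)** For $x\in X$, no clause is adjacent to the switch of $Q_x$. Each of the two taps on $Q_x$ lies on the side of the switch vertex with the same label.

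**Lemma 5.** *There is an absolute constant $C$ with the following property. Let $d\ge1$ and $s\ge Cdm^2$, and let $G$ have an $s\times s$ induced grid minor or an $(s,d)$-hub system. If $\psi_\Phi$ has at most $m$ variables and clauses in total, then some stretching of $\psi_\Phi$ has a layout in $G$. The layout can be computed in polynomial time from $\psi_\Phi$ and from advice of size polynomial in $|V(G)|$ that depends only on $G$ and $m$.*

*Proof.* We first build a *raw* layout, in which labels are ignored. The ends of each path will be taps, and a third tap will lie in the switch. The switch will be at distance at least 7 from both ends. Let $B$ be the incidence graph of $\psi_\Phi$. Any subdivision of $B$ with an even number of new vertices on each edge is the incidence graph of a stretching.

*The grid case.* The advice is $G$ with the minor model. Draw $B$ orthogonally in an $O(m)\times O(m)$ grid [20] and scale the drawing by 51. This gives, as an induced minor of $G$, a subdivision of $B$ with at least 50 new vertices on each edge. Let $V_u$ be the branch set of $u\in V(B)$.

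For each edge $uv$ of $B$, take a shortest path from the neighbourhood of $V_u$ to that of $V_v$, inside the branch sets of the subdividing vertices. These paths are induced, have at least 50 vertices, and have no edges between them. Now reduce each $V_u$.

- If $u$ has degree one, discard $V_u$.
- If $u$ has degree two, keep a shortest connection through $V_u$ between the two path ends.
- If $u$ has degree three, take such a connection $R$ between two of the three ends. Add a shortest path from the third end through $V_u$ to a vertex $a$ with a neighbour on $R$. Delete the vertices of $R$ strictly between the first and last neighbour of $a$.

We obtain an induced subgraph with a *junction* for each vertex of $B$ and a *leg* for each edge. A junction is a single vertex or, for degree three, possibly a triangle with one leg at each corner. Every leg has at least 48 inner vertices.

The clause vertices are the following:

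- the middle vertex of every leg;
- one vertex of every clause junction;
- one corner of every variable junction that is a triangle;
- the first inner vertex of one leg at every other variable junction of degree three.

At a clause triangle, the edge between the other two corners is the bridge. Apart from the bridges, the rest consists of paths with at least 20 vertices. On a path through a junction of degree three, let a junction vertex be the third tap, and put the switch there. On all other paths let the middle edge be the switch. This is a raw layout.

*The hub case.* Choose paths $Q_1,\dots,Q_m$ of the system. On each, fix a *site*: an edge midway between its two middle taps. Delete from $J$ the at most $2dm$ hubs adjacent to a site, and choose hubs $y_1,\dots,y_m$ among the rest.

For every pair $(i,j)$ and each of the two sides of the site of $Q_i$, choose two vertices of $J$: a neighbour of $Q_i$ with its tap on that side, and a neighbour of $y_j$. As all degrees in $J$ were at least $s$, we can make all chosen vertices distinct. After deleting the $Q_i$ and $y_j$, the graph $J$ is still $20m^2$-connected. By (F5), the $2m^2$ chosen pairs can be joined by disjoint paths. So we have two connections from each $Q_i$ to each $y_j$, one leaving on either side of the site. Together with $G$ and the system, they form the advice.

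Represent the variables of $\psi_\Phi$ by paths $Q_i$ and its clauses by hubs $y_j$. Use one connection for each occurrence, so that every variable uses both sides of its site. The hubs and paths inside the connections represent subdivision clauses and variables. Discard everything unused, and trim each path to the part between its outermost used taps. For a unit clause, discard its hub and use its tap as the clause vertex, shortening that path by one vertex. This ensures (L2).

On a path $Q_i$ with two taps, the switch is the site. On a path with three taps, it is an edge at the middle tap. On all other paths it is the middle edge. There are no bridges, and we again have a raw layout.

*The labels.* Label each path so that its third tap, if any, has the right label. For $x\in X$, label $Q_x$ so that the switch vertex $x$ is on the side of the positive occurrence. Only the ends of paths can now have wrong labels.

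Let $p_0,\dots,p_L$, with $L\ge7$, run from a switch vertex away from the switch to an end $p_L$. Suppose that $p_L$ is the tap for $\ell$ but has the opposite label. Choose $j\in\{2,3\}$ with $j\equiv L\pmod2$, and subdivide this occurrence by a new variable $w$. The vertex $p_j$ becomes the clause $\ell\vee\neg w$. The path $p_{j+1},\dots,p_L$ becomes $Q_w$, with switch $p_{j+1}p_{j+2}$ and with $p_{j+1}$ labelled $\neg w$. The taps $p_{j-1},p_{j+1},p_L$ then have the labels $\ell,\neg w,w$, as required. After all these repairs, (L1)–(L3) hold. $\square$

**Reduction 2.** *Given a layout, let $D$ be the set of path vertices and $K$ the set of clauses. The AF $F_0$ on $D\cup K$ directs the edges of $G[D\cup K]$ as follows.*

- *Each switch is a mutual attack, and all other path edges point away from the switch.*
- *Each tap attacks its clause.*
- *Every other edge between $K$ and $D$ is directed from $K$ to $D$.*
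- *Bridges and edges inside $K$ get one arbitrary direction.*

The conflict graph of $F_0$ is an induced subgraph of $G$. Only hard clauses can attack $D$, by (L2). For an assignment $\beta$, let $S_\beta$ consist of the vertices with true labels, except the heads of bridges whose ends both have true labels.

**Lemma 6.** *The following holds in $F_0$.*

1. *$S_\beta$ is conflict-free, its range contains $D$, and it attacks exactly the clauses satisfied by $\beta$.*
2. *Let $S\subseteq D$ be conflict-free and attack all its attackers in $D$. This holds in particular if $S$ is conflict-free and $D\subseteq S^+$. Then some assignment makes all labels in $S$ true, and so satisfies every clause attacked by $S$.*

*Proof.* 1. A vertex with a false label is attacked by its predecessor on its path, or by the other switch vertex. That attacker has a true label and, by (L1), lies on no bridge. An omitted head of a bridge is attacked by the tail, which is in $S_\beta$ and is a tap of the same clause. The claims follow.

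2. Let $p_0,p_1,\dots$ lead away from a switch, and let $p_{-1}$ be the other switch vertex. If $p_j\in S$ with $j\ge1$, then $S$ attacks $p_{j-1}$. By (L1), the only attacker of $p_{j-1}$ in $D$ is $p_{j-2}$. By induction, $S$ contains the switch vertex with the same label as $p_j$. The two switch vertices are in conflict, so $S$ contains no opposite labels. $\square$

The next two reductions adapt the control arguments of [7, 8, 10] to layouts.

**Reduction 3.** *To obtain $F_{prf}$, delete all clauses $m_\ell$ from $F_0$ and add arguments $f$ and $b$. Every remaining clause attacks $f$, and $f$ attacks $b$. The argument $b$ attacks all remaining arguments of $F_0$ except the switch vertices of variables in $X$.*

**Proposition 1.** *$\Phi$ is valid iff $f$ is skeptically accepted in $F_{prf}$ under preferred semantics.*

*Proof.* No admissible set contains a clause, because a clause needs $f$ as a defender against $b$ and also attacks $f$. Hence no admissible set contains $b$. An admissible set without $f$ can only contain switch vertices of $X$.

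For an assignment $\alpha$ to $X$, let $E_\alpha$ be the set of those switch vertices whose labels are true. By (L1) and (L3), $E_\alpha$ is admissible. So the sets $E_\alpha$ are the maximal admissible sets among those without $f$.

Suppose that an admissible set $E$ contains $E_\alpha\cup\{f\}$. Then $E\cap D$ attacks $o$, all hard clauses, and all its own attackers in $D$. By Lemmas 6 and 4, $\alpha$ is good. Conversely, if $\alpha$ is good, take an extension $\beta$ satisfying $o$ and the hard clauses. Then $S_\beta\cup\{f\}$ is stable and contains $E_\alpha$. Thus the preferred extensions without $f$ are exactly the sets $E_\alpha$ for which $\alpha$ is not good. $\square$

**Reduction 4.** *Let $t_o$ be the tap of $o$. Add to $F_0$ two mutually attacking arguments $q$ and $\bar q$, and let $t_o$ attack $q$.*

- *For $F_{sem}$, let all hard clauses attack $q$. Add an argument $g$ that attacks itself and all clauses.*
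- *For $F_{stg}$, add arguments $u$ and $v$. All clauses attack $q$ and $u$, the argument $u$ attacks $v$, and $v$ attacks itself.*

**Proposition 2.** *For $\sigma\in\{sem,stg\}$ the following are equivalent:*

1. *$\Phi$ is valid.*
2. *$q$ is not credulously accepted in $F_\sigma$ under $\sigma$.*
3. *$\bar q$ is skeptically accepted in $F_\sigma$ under $\sigma$.*

*Proof.* The argument $\bar q$ defends itself and is in conflict only with $q$. So every $\sigma$-extension contains exactly one of the two, and 2 is equivalent to 3.

*2 implies 1.* Suppose that $\alpha$ is not good, and take $\beta$ from Lemma 4(2). By Lemma 4(1), $\beta$ falsifies $o$ and all $m_\ell$ with $\ell$ false under $\alpha$. In particular, $S_\beta$ attacks $t_o$. The set $E=S_\beta\cup\{q\}$ is admissible in $F_{sem}$, and $E=S_\beta\cup\{q,u\}$ is conflict-free in $F_{stg}$. In each case the range misses exactly these falsified clauses and, in $F_{sem}$, the argument $g$.

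Let $E'$ be admissible in $F_{sem}$, or conflict-free in $F_{stg}$, with range containing $E^+$. Then $E'$ contains no clause. In $F_{sem}$ no clause can be defended against $g$. In $F_{stg}$, having $v$ in the range forces $u\in E'$. Hence the range of $E'\cap D$ contains $D$, the hard clauses, and all $m_\ell$ with $\ell$ true under $\alpha$.

By Lemma 6(2), some $\beta'$ satisfies all clauses attacked by $E'\cap D$. By Lemma 4(1), $\beta'$ extends $\alpha$, and it falsifies $o$ and the other $m_\ell$. Also, $g$ is in the range of no conflict-free set. So $E'$ has the same range as $E$. Thus $E$ is a $\sigma$-extension containing $q$.

*1 implies 2 for $sem$.* Let $E$ be admissible with $q\in E$. It contains neither a clause nor $t_o$, so $o\notin E^+$. The set $E\cap D$ attacks all hard clauses. By Lemmas 6(2) and 4(1), there is an $\alpha$ that makes $\ell$ true whenever $m_\ell\in E^+$. As $\alpha$ is good, Lemma 4(2) gives an extension $\beta$ that also satisfies $o$. Then $S_\beta\cup\{\bar q\}$ is admissible, and its range contains $E^+\cup\{o\}$. So $E$ is not semi-stable.

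*1 implies 2 for $stg$.* Let $E$ be conflict-free with $q\in E$. Again $E\cap K=\emptyset$ and $o\notin E^+$. Here $E$ need not describe an assignment, so we retain part of it.

For $x\in X$ with copies $x_1,\dots,x_j$, the incidence graph of $\psi_\Phi$ contains the paths
$$x,\ (x_j\to x),\ x_j,\ m_x\qquad\text{and}\qquad x,\ (x\to x_1),\ x_1,\ m_{\neg x}.$$
For $\ell\in\{x,\neg x\}$, consider the subdivision, in the stretching, of the path ending at $m_\ell$. The *arm* of $\ell$ consists of the clauses on it, the paths $Q_w$ of the variables $w\ne x$ on it, and the half of $Q_x$ that starts at the switch vertex $\ell$. An arm has three properties.

- It meets no bridge, since its taps belong to clauses with at most two literals. So the switch of $Q_x$ is the only edge of $G[D]$ that leaves it.
- It contains all taps of its clauses, by (L3).
- It contains just one tap of a clause outside the arm. This tap has label $x_j$ if $\ell=x$, and $\neg x_1$ if $\ell=\neg x$. Under the hard clauses, this label has the same value as $\ell$.

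For each $x\in X$, choose a switch vertex of $Q_x$ outside $E$, and let $\alpha$ make its label false. Let $U$ be the union of the arms of the false literals. Take $\beta$ from Lemma 4(2), satisfying $o$, and put
$$E'=(S_\beta\setminus U)\cup(E\cap U)\cup\{u,\bar q\}.$$
By the first property and the choice of $\alpha$, the set $E'$ is conflict-free.

The false switch vertices of $X$ are attacked by $S_\beta\setminus U$. By the first two properties, every other member of $E^+\cap U$ is in the range of $E\cap U$. Now consider the arguments outside $U$. Those in $D$ are in the range of $S_\beta\setminus U$, by the first property. Every clause outside $U$ is satisfied by $\beta$, and so is attacked by a tap in $S_\beta$. By the third property, that tap is not in $U$. Finally, $u,v,q,\bar q$ are in the range of $E'$. So this range contains $E^+\cup\{o\}$, and $E$ is not a stage extension. $\square$

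**Theorem 2.** *Let $\mathcal G$ be a weakly sparse hereditary class of polynomial treewidth. Then each problem in Table 1 is hard with advice for the class shown, on AFs at the distance shown.*

*Proof.* For a given input length, let $m$ be a polynomial bound on the size of $\psi_\Phi$. Take $\gamma$ and $d$ from Theorem 1. Choose a sufficiently large $n=m^{O(1)}$ with $n^\gamma\ge Cdm^2$, and a graph $G\in\mathcal G$ with at most $n$ vertices and treewidth at least $n^\varepsilon$. By Theorem 1 and Lemma 5, polynomial advice suffices to compute a layout in $G$. Propositions 1 and 2 give the reductions.

Deleting $\{f,b\}$, $\{g,q,\bar q\}$ or $\{u,v,q,\bar q\}$, respectively, leaves an AF without self-attacks. Its conflict graph is an induced subgraph of $G$, and hence belongs to $\mathcal G$. $\square$

**Theorem 3.** *Fix any graph class $\mathcal G$ and any $k$. On AFs with at most $n$ arguments and $\mathrm{dist}_{\mathcal G}\le k$, the credulous problems of Table 1 and the complements of the skeptical ones are decidable in nondeterministic time $2^{O(\mathrm{tw}_{\mathcal G}(n))}n^{O(1)}$.*

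*Proof.* The conflict graph has treewidth at most $\mathrm{tw}_{\mathcal G}(n)+k$. Guess a tree decomposition of this width. Guess an admissible or conflict-free set $E$, as appropriate, that contains or omits the given argument. It remains to verify that $E$ is maximal.

This takes at most $n$ tests, one for each argument that could be added to $E$ or to its range. Each test asks for an admissible or conflict-free set with prescribed members and prescribed arguments in its range. The usual dynamic program (cf. [9]) decides this with four states for each argument in a bag: in the set, attacked by a member already seen, attacked by a member still to be seen, or outside the range. $\square$

**Theorem 4.** *Assume (H), and let $\mathcal G$ be a weakly sparse hereditary class. For each problem in Table 1 the following are equivalent:*

1. *$\mathcal G$ has polynomial treewidth.*
2. *The problem is second-level hard with advice at distance at most four from $\mathcal G$.*
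3. *The problem is second-level hard with advice at some fixed distance from $\mathcal G$.*

*Proof.* By Theorem 2, statement 1 implies 2, and 2 clearly implies 3. Assume 3. Then unsatisfiability reduces with advice to the credulous problem, or to the complement of the skeptical problem. For some constant $c$, the reduction maps formulas of length $N\ge2$ to AFs with at most $N^c$ arguments.

Fix $0<\delta<\eta/c$. If 1 fails, then $\mathrm{tw}_{\mathcal G}(n)<n^\delta$ for infinitely many $n$. For each such $n$, put $N=\lfloor n^{1/c}\rfloor$. The reduction, its advice and Theorem 3 yield nondeterministic circuits of size $2^{O(N^{c\delta})}$ for unsatisfiability at length $N$. This contradicts (H). $\square$

The first level has the same boundary.

**Corollary 1.** *Assume (H), and let $\mathcal G$ be a weakly sparse hereditary class. Credulous acceptance under preferred or stable semantics is NP-hard with advice at some fixed distance from $\mathcal G$ iff $\mathcal G$ has polynomial treewidth. In that case distance two suffices.*

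*Proof.* For hardness, use Reduction 3 with $X=\emptyset$. By the proof of Proposition 1, $f$ lies in an admissible set iff it lies in a stable one iff $\varphi$ is satisfiable. Conversely, given a guessed tree decomposition, the dynamic program of Theorem 3 also certifies that an argument is *not* credulously accepted. The proof of Theorem 4 then applies. $\square$

**Corollary 2.** *Let $\mathcal G$ be a weakly sparse class defined by finitely many forbidden induced subgraphs. Either all problems in Table 1 are solvable in linear time at every fixed distance from $\mathcal G$, or all are complete for their classes at the distances shown, under ordinary polynomial-time reductions.*

*Proof.* If $\mathcal G$ has bounded treewidth, so do the AFs at any fixed distance. All three semantics are definable in monadic second-order logic, so Courcelle's theorem gives linear time (cf. [6]).

Otherwise we use the theorem of Lozin and Razgon [16]. Call a forest a *tripod* if each component has at most three leaves. A finite list of forbidden induced subgraphs bounds the treewidth iff it contains a complete graph, a complete bipartite graph, a tripod, and the line graph of a tripod. By weak sparsity we may assume that the first two are on our list. So one of the last two is missing.

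Subdivide every edge of the incidence graph of $\psi_\Phi$ a sufficiently large constant number of times. All small induced subgraphs of the result are tripods, and all small induced subgraphs of its line graph are line graphs of tripods. Hence one of these two graphs is in $\mathcal G$. Both have the induced minor used in the grid case of Lemma 5, with an explicit model. So a layout can be computed without advice, and Propositions 1 and 2 apply. $\square$
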